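# Nearly tight bounds on the number of admissible pivots in linearly constrained convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pivot rule solves a convex program with $n$ sign constraints through equality constrained subproblems. Each admissible pivot changes the status of one index whose variable or multiplier is negative. We count these pivots, taking the solution of a subproblem as a unit operation. For a differentiable convex objective whose subproblems have solutions or certifying rays bounded by $R$, a deterministic rule finds an $\varepsilon$-optimal point, or excludes optimal points from a large region, in $O(n^2\ln(2+R/\varepsilon))$ pivots. For a smooth strongly convex objective with condition number $\kappa$ and no equality constraints, a variant finds the exact solution in $O(n^3\ln(2n\kappa))$ pivots. Conversely, on the latter class with $\kappa$ a suitable polynomial in $n$, every admissible rule that sees the objective only near the points it visits needs $\Omega(n^2\min\{n,\ln(n/\varepsilon)\}/\ln^2 n)$ pivots, even if it is randomized. On this class the bounds therefore agree up to powers of $\ln n$.

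**Keywords:** linearly constrained convex programming; active-set method; admissible pivot; polynomial complexity; lower bound

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{1}$$

with $A\in R^{m\times n}$, $b\in R^m$ and $f:R^n\to R$ convex and differentiable. A point $x$ solves (1) exactly when there are $y$ and $s$ with

$$Ax=b,\qquad s=\nabla f(x)-A^Ty,\qquad x^Ts=0,\qquad (x,s)\ge 0. \tag{2}$$

We then call $(x,s)$ an optimal pair.

Interior point methods for (1) are polynomial under conditions such as the scaled Lipschitz condition (Kortanek and Zhu, 1993). Wang and Fei (2009) ask only for a Lipschitz gradient and count nonlinear systems instead of Newton steps; see also Tran-Dinh, Kyrillidis and Cevher (2014). For a unit step, their system consists of the first two equations of (2) and one linear equation in each pair $(x_i,s_i)$. On the boundary of the orthant these linear equations become

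$$x_i=0\quad(i\notin B),\qquad s_i=0\quad(i\in B) \tag{3}$$

for a set $B\subseteq\{1,\dots,n\}$. The system is then the subproblem of an active-set method. A *pivot* moves one index into or out of $B$. It is *admissible* if $x_i<0$ or $s_i<0$ for that index. Does polynomial complexity survive on the boundary, and how many admissible pivots are needed?

Classical rules are exponential already for linear and convex quadratic programs (Fathi, 1979; Roos, 1990). Short admissible sequences exist in the linear case (Fukuda, Lüthi and Namiki, 1997; Fukuda and Terlaky, 1997), but their construction uses the optimal solution. For nonnegative least squares, Fujishige, Kitahara and Végh (2022) obtain bounds polynomial in a condition measure, rather than in its logarithm.

For nonlinear problems, abstract frameworks give randomized subexponential algorithms (Gärtner, 1995) and a reduction to unique sink orientations (Gärtner and Schurr, 2006). The lower bounds for such orientations (Schurr and Szabó, 2004; superpolynomial in arXiv:2612.37748) concern an oracle that reveals only signs. Those of Disser and Mosis (2025) and Bach et al. (2025) concern nonconvex problems. We know of no published polynomial bound on the number of admissible pivots for nonlinear convex programs.

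We prove the following results.

- Under Assumptions 1 and 2 below, $O(n^2\ln(2+R/\varepsilon))$ admissible pivots from any start give an $\varepsilon$-optimal point or exclude optimal pairs from a large region (Theorem 3.1). Here $R$ bounds the solutions and rays of the subproblems.
- Suppose that $m=0$, that $f$ is $K^{-1}$-strongly convex with $K$-Lipschitz gradient, and that the optimal pair has entries at most 1. Then $O(n^2\ln(2nK/\varepsilon))$ pivots give a point within distance $\varepsilon$ of the solution. Moreover, $O(n^3\ln(2nK))$ pivots give the exact solution, however degenerate it is (Theorem 3.2).
- On this class with $K=8n^9$, every admissible rule that sees $f$ only near the visited points needs $\Omega(n^2\min\{n,\ln(n/\varepsilon)\}/\ln^2 n)$ pivots (Theorem 4.1). The rule may use randomness, function values, higher derivatives and unlimited computation.

On that class, up to logarithms, pivoting thus costs $n^2$ steps per digit and $n^3$ steps for the exact solution. Our iterates are in general neither primal nor dual feasible, so no bound for the simplex method follows.

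The upper bounds rest on a ratio test which, in at most $n$ pivots, separates any nonnegative vector from the optimal pairs. It is combined with known tools: the centre of gravity method (Levin, 1965), the recovery of a solution from cuts (compare Nemirovski, Onn and Rothblum, 2010), and variable fixing by proximity (Tardos, 1986). The lower bound borrows from Schurr and Szabó (2004) the idea of restarting the problem inside a face.

We write $z=(x,s)\in R^{2n}$. The components $x_i$ and $s_i$ form a *pair*, and $\bar j$ denotes the partner of component $j$. We use the bilinear form

$$[z,z']=x^Ts'+s^Tx'=\sum_{j=1}^{2n}z_jz'_{\bar j}.$$

The Euclidean norm is $\|\cdot\|$, the restriction of $z$ to $J$ is $z_J$, and $z_j^-=\max\{-z_j,0\}$.

Section 2 states the algorithms and Section 3 bounds their numbers of pivots. Section 4 proves the lower bound.

## 2. Algorithm

A *reply* for $B$ is a vector $z=(x,s)$ that satisfies (3) and, for some $y$, one of the following conditions:

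- *point:* $Ax=b$ and $s=\nabla f(x)-A^Ty$;
- *ray:* $Ax=0$, $s=-A^Ty$, and $\nabla f(u)^Tx-b^Ty\le-1$ for all $u\in R^n$.

A point solves the subproblem $\min\{f(x):Ax=b,\ x_i=0\ (i\notin B)\}$. A ray certifies that this subproblem is infeasible or unbounded.

**Assumption 1** *The function $f$ is convex and differentiable on $R^n$.*

**Assumption 2** *A solver returns a reply for each $B$, and these replies satisfy $\|z\|_\infty\le R$.*

Replies always exist if $f$ is quadratic or strongly convex. The number $R$ need not be known. The next assumption is used only where stated.

**Assumption 3** *There are no equality constraints, $f$ is $K^{-1}$-strongly convex, $\nabla f$ is $K$-Lipschitz, and the optimal pair $z^*$ satisfies $\|z^*\|_\infty\le1$.*

For $m=0$, a smooth strongly convex function with condition number $\kappa$ takes this form, with $K=\sqrt\kappa$, after $f$ and $x$ are scaled.

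**Lemma 2.1** *Any two replies satisfy $[z,z']\le0$. If one is a point and the other a ray, then $[z,z']\le-1$. Under Assumption 3,*

$$[z,z']\le-\|z-z'\|^2/(2K). \tag{4}$$

*Proof.* For two points, $x^Ts=x'^Ts'=0$ and $A(x-x')=0$ give

$$-[z,z']=(x-x')^T(s-s')=(x-x')^T(\nabla f(x)-\nabla f(x'))\ge0.$$

Under Assumption 3 all replies are points. The last expression is then at least $\|x-x'\|^2/K$ by strong convexity, and at least $\|s-s'\|^2/K$ by cocoercivity. This gives (4). For a ray $z$ and a point $z'$ we have $[z,z']=\nabla f(x')^Tx-b^Ty\le-1$. For two rays, $[z,z']=0$. ∎

An optimal pair is a point for a suitable $B$, so the lemma applies to it as well.

To *pivot on* a component $j$ with $z_j<0$ means to change $B$ so that (3) forces component $j$ to zero in place of $\bar j$. Let $J$ be a nonempty union of pairs, and let

$$\Delta_J=\Big\{w\in R^{2n}:\ w\ge0,\ \sum_jw_j=1,\ w_j=0\ (j\notin J)\Big\}.$$

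The following procedure updates $B$, its reply $z$, and a polytope $P\subseteq\Delta_J$. Volumes are taken in the affine hull of $\Delta_J$.

**Procedure 2.1** (one round)

*Step 0.* Let $w$ be the centre of gravity of $P$. Set $u:=w$ and $I:=J$.

*Step 1.* If $z_I\ge0$, replace $P$ by $\{w'\in P:[w',z]\le[w,z]\}$ and return.

*Step 2.* Among the $j\in I$ with $z_j<0$, choose one that minimizes $\lambda=u_j/(-z_j)$. Set $u:=u+\lambda z$ and $I:=I\setminus\{j,\bar j\}$.

*Step 3.* Pivot on $j$, let $z$ be the new reply, and go to Step 1.

**Algorithm 2.1**

*Step 0.* Choose $\varepsilon>0$ and any $B$, and obtain its reply. Set $J:=\{1,\dots,2n\}$, $P:=\Delta_J$ and $k:=0$.

*Step 1.* Set $k:=k+1$. Perform a round and call its last reply $z^k$.

*Step 2.* Find a convex combination $\bar z$ of $z^1,\dots,z^k$ whose least entry is as large as possible. If that entry is at least $-\varepsilon$, stop. Otherwise go to Step 1.

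**Algorithm 2.2** (under Assumption 3)

*Step 0.* Choose $\varepsilon\in[0,1)$ and any $B$, and obtain its reply $z$. Set $J:=\{1,\dots,2n\}$ and $P:=\Delta_J$.

*Step 1.* Let $\nu=\|z_J^-\|$, with $\nu=0$ if $J$ is empty. If $2K\nu\le\varepsilon$, stop.

*Step 2.* If $\varepsilon=0$ and $z_j>2K\nu$ for some $j\in J$, set $J:=J\setminus\{j,\bar j\}$ and $P:=\Delta_J$, and go to Step 1.

*Step 3.* Perform a round and go to Step 1.

**Remark 2.1** Centres of gravity are expensive to compute. They can be replaced by the centres of the ellipsoid method, where a centre with a negative entry is cut off without pivoting. An update then takes $O(n^2)$ arithmetic operations, and the bound of Lemma 3.2 becomes $O(n^2\ln(2n+n/\theta))$. The bounds in our theorems refer to centres of gravity.

## 3. Convergence

The first lemma shows that a round produces a cut through any prescribed $w\ge0$.

**Lemma 3.1** *A round makes at most $n$ pivots, all admissible. Its last reply satisfies $[w,z]\ge0$.*

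*Proof.* Each pivot is made on a negative component and removes a pair from $I$. This proves the first statement.

The ratio test keeps $u_I\ge0$. We claim that in each pair outside $I$, the component forced to zero by the current $B$ also vanishes in $u$. For pairs outside $J$ this holds at the start, since $w$ vanishes there. For a pair removed in Step 2 it holds just after the pivot, by the choice of $\lambda$. No pair outside $I$ is pivoted again. Hence all replies added to $u$ later vanish in that component, and the claim follows.

Consequently the pairs outside $I$ contribute nothing to $[u,z]$. At the end of the round,

$$[u,z]=\sum_{j\in I}u_jz_{\bar j}\ge0.$$

The vector $u-w$ is a nonnegative combination of replies, so $[u-w,z]\le0$ by Lemma 2.1. Thus $[w,z]\ge[u,z]\ge0$. ∎

**Lemma 3.2** *Let $z^1,\dots,z^T$ be the last replies of $T$ consecutive rounds with the same $J$, starting from $P=\Delta_J$. Suppose that $w^*\in\Delta_J$ and $\theta>0$ satisfy*

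$$[w^*,z^k]\le-\theta\|z^k_J\|_\infty<0\qquad(k=1,\dots,T).$$

*Then $T\le5n\ln(1+1/\theta)$.*

*Proof.* Put $\eta=\theta/(1+\theta)$. Every $w'\in(1-\eta)w^*+\eta\Delta_J$ satisfies

$$[w',z^k]\le(\eta-(1-\eta)\theta)\|z^k_J\|_\infty=0.$$

By Lemma 3.1 this set stays in $P$. Its volume is at least $\eta^{2n}$ times that of $\Delta_J$.

The function $[\cdot,z^k]$ is negative at $w^*$ and nonnegative at the centre used in round $k$, so it is not constant on $\Delta_J$. A halfspace whose boundary passes through the centre of gravity of a convex body contains at most a fraction $1-\exp(-1)$ of its volume (Grünbaum, 1960). Hence $\eta^{2n}\le(1-\exp(-1))^T\le\exp(-2T/5)$. ∎

**Lemma 3.3** *Let Assumption 3 hold. Whenever Algorithm 2.2 is at Step 1, the number $d=\|z-z^*\|$ satisfies*

$$\nu\le d\le2K\nu, \tag{5}$$

*and the pairs outside $J$ contribute nothing to $[z^*,z]$.*

*Proof.* We show by induction that in each pair outside $J$, the component forced to zero vanishes in $z^*$. This holds at the start, and rounds do not change these pairs.

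The property gives the second statement at once. Since $z^*\ge0$, we have $\nu\le d$. If $z_j<0$, then $z_{\bar j}=0$ and so $z^*_{\bar j}=|z^*_{\bar j}-z_{\bar j}|$. By (4) and the Cauchy–Schwarz inequality,

$$\frac{d^2}{2K}\le-[z^*,z]\le\sum_{j\in J}z_j^-z^*_{\bar j}\le\nu d.$$

This proves (5).

If Step 2 removes $j$, then $z_j>d$. Hence $z_j^*>0$ and $z^*_{\bar j}=0$. As $z_j\ne0$, the component forced to zero is $\bar j$, and the property is preserved. ∎

We can now bound the numbers of pivots.

**Theorem 3.1** *Under Assumptions 1 and 2, Algorithm 2.1 stops after at most*

$$n+5n^2\ln(1+R/\varepsilon)$$

*admissible pivots. Let $\tau$ be the total weight of the points in the combination $\bar z$.*

*(a) If $\tau\ge1/2$, then $(\hat x,\hat s)=\bar z/\tau$ satisfies $A\hat x=b$ and $\min_i\hat x_i\ge-2\varepsilon$. Moreover, $f(\hat x)\le f(u)+2\varepsilon\|u\|_1$ for every feasible $u$.*

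*(b) If $\tau<1/2$, there is no optimal pair with $\|z^*\|_1\le1/(2\varepsilon)$.*

*Proof.* Suppose that the test in Step 2 fails after $T$ rounds. By the minimax theorem there is $w^*\in\Delta_J$ with $[w^*,z^k]<-\varepsilon$ for all $k\le T$. Lemma 3.2 applies with $\theta=\varepsilon/R$, and Lemma 3.1 gives the bound.

Let $\tau>0$ and write $(\hat x,\hat s)=\sum\alpha_kz^k$. The $\alpha_k$ of the points sum to one, so $A\hat x=b$. Let $u$ be feasible. For a point, convexity gives

$$f(x^k)\le f(u)-\nabla f(x^k)^T(u-x^k)=f(u)-(s^k)^Tu.$$

For a ray, the derivative of $f$ in the direction $x^k$ is everywhere at most $b^Ty^k=-(s^k)^Tu$. We apply convexity to the points and then move along the rays. The result is

$$f(\hat x)\le f(u)-\hat s^Tu. \tag{6}$$

This proves (a), because the entries of $\bar z/\tau$ are then at least $-2\varepsilon$.

For an optimal pair, Lemma 2.1 gives

$$[\bar z,z^*]\le-(1-\tau). \tag{7}$$

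The left side is at least $-\varepsilon\|z^*\|_1$, and (b) follows. ∎

**Corollary 3.1** *For a linear or convex quadratic program with rational data of binary length $\ell$, Algorithm 2.1 with a suitable $\varepsilon$ finds an exact solution, or proves that there is none, in $O(n^3\ell)$ pivots.*

*Proof.* Replies can be taken as basic solutions of linear systems. Each then has numerators and a common denominator bounded by $2^{O(\ell)}$. The linear program in Step 2 has $2n+1$ rows. By Cramer's rule its value is either nonnegative or less than $-2^{-Cn\ell}$, for a constant $C$.

With $\varepsilon=2^{-Cn\ell}$ the algorithm therefore stops with $\bar z\ge0$. If $\tau>0$, then $\hat x$ is optimal by (6). If $\tau=0$, then (7) excludes optimal pairs. ∎

**Theorem 3.2** *Let Assumption 3 hold.*

*(a) For $0<\varepsilon<1$, Algorithm 2.2 stops with $\|z-z^*\|\le\varepsilon$ after at most $n+5n^2\ln(1+16nK^3/\varepsilon^2)$ admissible pivots.*

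*(b) For $\varepsilon=0$, it stops with $z=z^*$ after at most $n^2+5n^3\ln(1+12nK^3)$ admissible pivots.*

*Proof.* The accuracy of the output follows from (5).

Consider a reply $z$ that ends a round and passes neither of the tests in Steps 1 and 2. Then $d\ge\nu>0$, so $z_J^*\ne0$ by (4) and Lemma 3.3. Let $w^*\in\Delta_J$ be $z_J^*/\|z_J^*\|_1$, extended by zeros. This vector depends only on $J$, and

$$[w^*,z]\le-\frac{d^2}{2K\|z_J^*\|_1}. \tag{8}$$

(a) Here $d>\varepsilon'$, where $\varepsilon'=\varepsilon/(2K)$. Hence $\|z\|_\infty\le d+1\le2d/\varepsilon'$. As $\|z^*\|_1\le n$, inequality (8) gives the hypothesis of Lemma 3.2 with $\theta=\varepsilon'^2/(4nK)$.

(b) Since the test in Step 2 fails, $\|z_J\|_\infty\le2K\nu\le2Kd$. Hence $\|z_J^*\|_\infty\le3Kd$ and $\|z_J^*\|_1\le3nKd$. By (8),

$$[w^*,z]\le-\frac{d}{6nK^2}\le-\frac{\|z_J\|_\infty}{12nK^3}.$$

So there are at most $1+5n\ln(1+12nK^3)$ rounds for each of at most $n$ nonempty sets $J$.

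In both cases Lemma 3.1 completes the count. ∎

## 4. Lower bound

A *local pivot rule* chooses the first set $B$. At each visited set it is told the reply $(x,s)$ and the germ of $f$ at $x$. In particular, it learns $f(x)$ and all derivatives that exist there. Using its whole history, random bits and unlimited computation, it then either makes an admissible pivot or stops and returns an arbitrary point $\hat x$. Algorithms 2.1 and 2.2 are rules of this kind.

We shall prescribe the replies and then fit a function to them. The next lemma is a strict form of smooth convex interpolation (Taylor, Hendrickx and Glineur, 2017).

**Lemma 4.1** *Let $0<\delta\le1$. Suppose that finitely many distinct vectors $z^k=(x^k,s^k)$ and numbers $v_k$ satisfy*

$$v_l-v_k-(s^k)^T(x^l-x^k)\ge\delta\|z^l-z^k\|^2\qquad\text{for all }k,l. \tag{9}$$

*Then there is a $(\delta/2)$-strongly convex function $f$ with $(2/\delta)$-Lipschitz gradient such that, near each $x^k$,*

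$$f(x)=v_k+(s^k)^T(x-x^k)+\tfrac\delta4\|x-x^k\|^2. \tag{10}$$

*Proof.* Put $g^k=s^k-\frac\delta2x^k$ and $u^k=x^k-\delta g^k$, and define

$$\ell_k(u)=v_k-\tfrac\delta4\|x^k\|^2+(g^k)^T(u-x^k)+\tfrac\delta2\|g^k\|^2.$$

For $k\ne l$, the difference $\ell_l(u^l)-\ell_k(u^l)$ equals the left side of (9) minus

$$\tfrac\delta4\|x^l-x^k\|^2+\tfrac\delta2\|g^l-g^k\|^2\le\left(\tfrac14+\tfrac58\right)\delta\|z^l-z^k\|^2.$$

It is therefore positive, so $\max_k\ell_k=\ell_l$ near $u^l$.

The Moreau envelope

$$h(x)=\min_u\Big\{\max_k\ell_k(u)+\tfrac1{2\delta}\|u-x\|^2\Big\}$$

is convex and has a $(1/\delta)$-Lipschitz gradient. For $x$ near $x^l$ the minimum is attained at $u=x-\delta g^l$. Substitution shows that $f(x)=h(x)+\frac\delta4\|x\|^2$ satisfies (10). ∎

The instance makes the rule enlarge and reduce $B$ alternately, by a constant fraction of $n$ each time. Each change of direction is triggered by a small hidden set of indices, called a gate. When many gates have been used, two of them are kept. The remaining indices are then used again at a smaller scale.

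Let $n$ be large, and put

$$M=n^4,\qquad r=3\lceil150\ln n\rceil,\qquad p=2\lfloor n/(40r)\rfloor.$$

Fix an integer $E$ with $1\le E\le p/2$. A *stage* is a pair $(e,t)$ with $1\le e\le E$ and $1\le t\le p$, and $e$ is its *epoch*. Stages are ordered lexicographically.

Starting from $U_1=\{1,\dots,n\}$, we choose each *gate* $G_{e,t}$ in turn as a uniformly random $r$-subset of

$$V_{e,t}=U_e\setminus\bigcup_{t'<t}G_{e,t'}.$$

The gates $G_{e,p-1}$ and $G_{e,p}$ are the *locks* of epoch $e$, and $U_{e+1}$ is $U_e$ without them. The other gates are *ordinary*. Note that $|V_{e,t}|\ge n-2rE-rp\ge0.9n$.

Given $B$, an index $i$ is *$t$-aligned* if $t$ is odd and $i\in B$, or $t$ is even and $i\notin B$. An ordinary gate $G_{e,t}$ is *open* if at least $2r/3$ of its indices are $t$-aligned. A lock $G_{e,t}$ is open if all of them are. Otherwise the gate is *closed*.

To a triple $(e,t,B)$ we assign a vector $\zeta\in R^n$. On the locks of an epoch $e'<e$ we put $\zeta_i=M^{1-e'}$. On $U_e$ we put

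$$M^e\zeta_i=\begin{cases}M,& i\in G_{e,t'}\text{ for some }t'<t,\text{ and }i\text{ is }t'\text{-aligned},\\ 1,& i\in V_{e,t}\text{ and }i\text{ is }t\text{-aligned},\\ -n^2,&\text{otherwise.}\end{cases} \tag{11}$$

The *datum* $(x,s,v)$ of the triple is given by (3), by $x+s=\zeta$, and by

$$v=M^{-2e}\,(3nMa_t-|B|),\qquad a_t=(-1)^{t+1}(p+1-t). \tag{12}$$

It depends only on $B$ and on the gates before $(e,t)$. The triple is *valid* if, for $B$,

1. the locks of earlier epochs and the gates $G_{e,t'}$ with $t'<t$ are open;
2. the gate $G_{e,t}$ is closed;
3. the lock of epoch $e$ whose number has the parity of $t$ is closed.

With $\mathbf 1_G$ the indicator vector of $G$, the *final datum* is

$$x^*=\sum_{e=1}^EM^{1-e}\mathbf 1_{G_{e,p-1}},\qquad s^*=\sum_{e=1}^EM^{1-e}\mathbf 1_{G_{e,p}},\qquad v^*=0. \tag{13}$$

**Lemma 4.2** *For every choice of the gates, the data of the valid triples and the final datum satisfy the hypothesis of Lemma 4.1 with $\delta=1/(4n^9)$.*

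*Proof.* Take the datum $(x,s,v)$ of a valid triple $(e,t,B)$. Let $(x',s',v')$ belong to a different valid triple $(e',t',B')$ whose stage is not earlier, or let it be the final datum. In the last case let $B'$ be the support of $x^*$. Put $\zeta'=x'+s'$. We multiply all vectors by $M^e$ and all values by $M^{2e}$, which does not affect (9).

The two data agree outside $U_e$, and so do $B$ and $B'$. On $U_e$ all entries are now at most $M$ in absolute value. Hence $\|z-z'\|^2\le4nM^2=1/\delta$. Since $x^Ts=x'^Ts'=0$, it suffices to prove that

$$D=v'-v-\sum_{i\in B'\setminus B}\zeta_i\zeta_i'\ge1,\qquad D'=v-v'-\sum_{i\in B\setminus B'}\zeta_i\zeta_i'\ge1.$$

This also gives $z\ne z'$, because $D+D'=-[z,z']$.

*Equal stages.* If $B$ and $B'$ differ at $i$, then by (11) one of $\zeta_i,\zeta_i'$ is $-n^2$ and the other is at least 1. Thus

$$D\ge|B\setminus B'|+(n^2-1)|B'\setminus B|\ge1.$$

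By symmetry $D'\ge1$.

*Different stages.* Call the second datum *remote* if it is final or belongs to a later epoch. In that case both locks of epoch $e$ are open for $B'$, and $\zeta'_i=M$ on them. Also $|\zeta_i'|\le1$ on $U_{e+1}$, and $|v'|\le1$. We use three facts.

(i) *If $B$ and $B'$ differ at $i$, then $\zeta_i\zeta_i'\le M$.* For a remote datum and $i\in U_{e+1}$ this follows from $|\zeta_i'|\le1$. In all other cases both entries lie in $\{M,1,-n^2\}$. They cannot both be $M$, since an entry $M$ requires $i$ to be aligned for the gate of epoch $e$ that contains it. The other products are at most $M=n^4$.

(ii) *Some index $i$ is $t$-aligned for $B'$ but not for $B$, and has $\zeta_i\zeta_i'=-n^2M$.* If the second datum is not remote, consider $G_{e,t}$. If it is remote, consider the lock in condition 3. In both cases the gate lies in $V_{e,t}$, is closed for $B$, and is open for $B'$. So it contains an index that is $t$-aligned only for $B'$. For that index, $\zeta_i=-n^2$ and $\zeta_i'=M$.

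(iii) *We have $2nM\le(-1)^{t+1}(v-v')\le7npM$.* Let $a'=0$ for a remote datum, and $a'=a_{t'}$ otherwise. Then $1\le(-1)^{t+1}(a_t-a')\le2p$, and $v-v'$ differs from $3nM(a_t-a')$ by at most $n+1$.

If $t$ is odd, the index in (ii) lies in $B'\setminus B$. As $p\le n/20$, we obtain

$$D\ge-7npM+n^2M-nM\ge1,\qquad D'\ge2nM-nM\ge1.$$

If $t$ is even, that index lies in $B\setminus B'$. The same two estimates then hold with $D$ and $D'$ exchanged. ∎

**Theorem 4.1** *There is a constant $c>0$ with the following property. Let $n$ be sufficiently large and $0\le\varepsilon\le1/3$. For every local pivot rule there is a function $f$ satisfying Assumption 3 with $K=8n^9$ such that the rule returns a point with $\|\hat x-x^*\|\le\varepsilon$ in fewer than*

$$c\,\frac{n^2\min\{n,\ln(n/\varepsilon)\}}{\ln^2n} \tag{14}$$

*pivots with probability at most $3/n$. For $\varepsilon=0$ the minimum is read as $n$.*

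*Proof.* Take

$$E=\min\left\{\frac p2,\ 1+\left\lfloor\frac{\ln(1/(3\varepsilon))}{\ln M}\right\rfloor\right\},$$

with $E=p/2$ for $\varepsilon=0$. Then $M^{1-E}>2\varepsilon$.

For each choice of the gates, Lemmas 4.1 and 4.2 give a function $f$. Its optimal pair is (13), so it satisfies Assumption 3 with $K=8n^9$. If $(e,t,B)$ is valid, then its datum gives the reply for $B$, and (10) gives the germ.

We fix the random bits of the rule and bound its probability of success over the gates. Averaging then gives the theorem.

*An auxiliary game.* A pointer starts at stage $(1,1)$. Whenever the rule presents a set $B$, the pointer advances for as long as the gate of its stage is open. If it reaches $(E,p-1)$, the game ends. Otherwise it rests at a stage $(e,t)$, and the rule is shown the datum of $(e,t,B)$ with the germ (10). On a history for which the rule is undefined, we let it stop.

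Every triple shown satisfies condition 2. It also satisfies condition 1. Indeed, the aligned indices of the gates in that condition have positive entries, so admissible pivots leave them aligned.

Fix the gates before a stage $(e,t)$. They determine whether the pointer reaches this stage, and the history up to that moment. If it does, let $\mathcal B_{e,t}$ be the following sequence: the set presented at that moment, and then the sets that the rule would present if the pointer stayed at $(e,t)$ forever. This sequence is also determined by the earlier gates.

By (11), at a fixed stage a pivot makes one negative entry of $\zeta$ positive and changes no other entry. Hence $\mathcal B_{e,t}$ has at most $n+1$ members. It contains every set actually tested against $G_{e,t}$, including the one that opens it.

*The gates are representative samples.* Let $t\le p-2$. Given the earlier gates, both $G_{e,t}$ and the lock of the same parity are uniformly distributed $r$-subsets of $V_{e,t}$. Fix $B\in\mathcal B_{e,t}$. By the inequality of Hoeffding (1963) for sampling without replacement, the fraction of $t$-aligned indices in such a subset differs from the fraction in $V_{e,t}$ by more than $1/15$ with probability at most

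$$2\exp(-2r/225)\le2n^{-4}.$$

There are at most $2Ep(n+1)\le n^3$ such events. With probability at least $1-2/n$ none of them occurs. We then call the gates *good*.

*For good gates the game is the true run.* Suppose that $(e,t,B)$ is shown and $t\le p-2$. The fraction of $t$-aligned indices is below $2/3$ in $G_{e,t}$. It is therefore below $11/15$ in $V_{e,t}$, and below $4/5$ in the lock of the same parity. So condition 3 holds. For $t\ge p-1$ it coincides with condition 2. Every triple shown is thus valid, and until the game ends it agrees with the run of the rule on $f$.

*For good gates the game is long.* When $B$ opens an ordinary gate $G_{e,t}$, at least $\frac35|V_{e,t}|\ge0.54n$ indices are $t$-aligned. Thus $|B|\ge0.54n$ for odd $t$, and $|B|\le0.46n$ for even $t$. At least $0.08n$ pivots separate the openings of consecutive ordinary gates in an epoch. Reaching the end of the game therefore takes at least

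$$T_0=0.08\,nE(p-3)$$

pivots. For a suitable $c$, this number is at least (14).

*Stopping early does not help.* The gates before $(E,p-1)$ determine whether the rule stops before the game ends. If it does, they determine $\hat x$. Given these gates, $G_{E,p-1}$ is uniformly distributed over more than $n$ sets. By (13), two different choices give solutions at distance at least $M^{1-E}>2\varepsilon$. So $\hat x$ is accurate for at most one choice. The probability of stopping before the end with an accurate point is thus at most $1/n$.

A successful run with fewer than $T_0$ pivots requires either this event or gates that are not good. Its probability is at most $3/n$. ∎

**Remark 4.1** The proof also applies to block rules, which pivot on several negative components at once, provided that each changed index is counted.

**Remark 4.2** The bound is caused by lack of information. Under Assumption 3, inequality (4) shows that every reply $z\ne z^*$ has a component with $z_j<0<z^*_{\bar j}$. Pivoting only on such components reaches $z^*$ in at most $n$ steps. For $K=8n^9$, Theorems 3.2 and 4.1 show that the best local rule needs, in the worst case, between constant multiples of $n^3/\ln^2n$ and $n^3\ln n$ steps. We have not closed this logarithmic gap, and the lower bound does not cover methods that make inadmissible pivots.

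## References

Bach, E., Disser, Y., Huiberts, S. and Mosis, N. (2025) An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

Disser, Y. and Mosis, N. (2025) An unconditional lower bound for the active-set method on the hypercube. arXiv:2502.18019.

Fathi, Y. (1979) Computational complexity of LCPs associated with positive definite symmetric matrices. *Math. Programming* **17**, 335–344.

*Finding the sink of an acyclic unique sink orientation takes superpolynomial time* (2026) arXiv:2612.37748.

Fujishige, S., Kitahara, T. and Végh, L.A. (2022) An update-and-stabilize framework for the minimum-norm-point problem. arXiv:2211.02560.

Fukuda, K., Lüthi, H.-J. and Namiki, M. (1997) The existence of a short sequence of admissible pivots to an optimal basis in LP and LCP. *Int. Trans. Oper. Res.* **4**, 273–284.

Fukuda, K. and Terlaky, T. (1997) Criss-cross methods: a fresh view on pivot algorithms. *Math. Programming* **79**, 369–395.

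Gärtner, B. (1995) A subexponential algorithm for abstract optimization problems. *SIAM J. Comput.* **24**, 1018–1035.

Gärtner, B. and Schurr, I. (2006) Linear programming and unique sink orientations. *Proc. 17th ACM-SIAM Symposium on Discrete Algorithms*, 749–757.

Grünbaum, B. (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10**, 1257–1261.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Kortanek, K.O. and Zhu, J. (1993) A polynomial barrier algorithm for linearly constrained convex programming problems. *Math. Oper. Res.* **18**, 116–127.

Levin, A.Yu. (1965) On an algorithm for the minimization of convex functions. *Soviet Math. Doklady* **6**, 286–290.

Nemirovski, A., Onn, S. and Rothblum, U.G. (2010) Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* **35**, 52–78.

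Roos, C. (1990) An exponential example for Terlaky's pivoting rule for the criss-cross simplex method. *Math. Programming* **46**, 79–84.

Schurr, I. and Szabó, T. (2004) Finding the sink takes some time. *Discrete Comput. Geom.* **31**, 627–642.

Tardos, É. (1986) A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* **34**, 250–256.

Taylor, A.B., Hendrickx, J.M. and Glineur, F. (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Programming* **161**, 307–345.

Tran-Dinh, Q., Kyrillidis, A. and Cevher, V. (2014) An inexact proximal path-following algorithm for constrained convex minimization. *SIAM J. Optim.* **24**, 1718–1745.

Wang, Y. and Fei, P. (2009) A primal-infeasible interior point algorithm for linearly constrained convex programming. *Control and Cybernetics* **38** (3).
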